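# Tight Weight Clipping Forces Exponential Local Lipschitz Constants in Deep Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimates of the Lipschitz constant of a neural network with respect to its parameters need a bound on the weights, and they improve when this bound is lowered. We show that the opposite happens for the networks that fit a given function. Consider tanh networks with $n\ge2$ inputs, a large fixed width $\ell$, any depth, and parameters in $[-B,B]$. If $1<B\ell<\sqrt n$, they approximate all Lipschitz functions of small enough amplitude uniformly, to any accuracy $\varepsilon$. For some of these functions, however, every approximating network has a parameter gradient of size $\exp(c\varepsilon^{-n/2})$, and this exponent is optimal up to a logarithm. If $B\ell>\sqrt n$, the same functions can be approximated with gradients polynomial in $1/\varepsilon$. The lower bound holds for every bounded activation function with two bounded derivatives.

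## 1 Introduction

The Lipschitz constants of a network and of its gradient, taken with respect to the parameters, enter the step sizes and convergence rates of gradient methods. Herrera, Krach and Teichmann (2020) estimated them on the box of all parameters bounded by $B$, the set enforced by weight clipping (Arjovsky et al., 2017). Their upper and lower bounds grow exponentially with the depth, at rates that increase with $B$.

Their lower bounds come from networks whose weights all have maximal size, which training need never visit. Two improvements therefore seem possible. One could lower $B$, or one could estimate the constants only near parameters that solve the learning problem.

In this paper we determine how far these improvements can go for networks of fixed width $\ell$. The answer depends on the gain $\lambda=\sigma'_{\max}B\ell$ and on the input dimension $n$. If $\lambda<\sqrt n$, there are scalar Lipschitz targets for which every uniform $\varepsilon$-approximation, of whatever depth, has local Lipschitz constant at least $\exp(c\varepsilon^{-n/2})$.

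Two constructions for tanh networks show that this is sharp. For every $\lambda>1$, depth $O(\varepsilon^{-n/2}\log(1/\varepsilon))$ suffices. Hence, up to a logarithm in the exponent, exponential growth in the required depth occurs at every solution. For $\lambda>\sqrt n$, the same targets have solutions with polynomial constants. Loosening the clipping thus reduces the best attainable Lipschitz constant from exponential to polynomial.

## 2 Related work

Exponential lower bounds at specially chosen weights are due to Herrera et al. (2020) and, for networks with normalization, to Soleymani et al. (2026). They do not exclude well-conditioned parameters for a given task. Gulrajani et al. (2017) observed experimentally that clipping restricts capacity and makes gradients explode or vanish.

Bounds for all approximating networks are known when the number of parameters is limited (Cohen et al., 2022; Petrova and Wojtaszczyk, 2023). Bubeck and Sellke (2021) prove such a bound for the Lipschitz constant in the input. These counting arguments become void as the network grows, whereas we allow any depth.

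The closest work is that of Jacot (2023a,b), who shows that small Frobenius norms favour low-dimensional hidden representations. We take from it the idea of bounding a product of singular values by the Frobenius norm. Jacot (2023b) also bounds the parameter gradient from below, polynomially in the sample size, when a network of bottleneck rank one fits a target of Jacobian rank larger than one. Scalar targets have rank at most one, so no such obstruction applies to them. To our knowledge, the exponential lower bound and the threshold $\sqrt n$ are new.

Our constructions adapt several known devices:

- storing numbers in almost linear neurons (Kidger and Lyons, 2020);
- replacing large weights by repeated amplification (Vardi et al., 2022; for tanh, Grohs and Trödler, 2026);
- bit extraction (Bartlett et al., 1998; Yarotsky, 2018);
- medians over shifted grids (Lu et al., 2021);
- factoring a map into near-identity maps (Bartlett et al., 2018).

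The task here is to make them work at gains arbitrarily close to the thresholds.

## 3 Clipped deep neural network setting

### 3.1 Problem setup

Let $n\ge2$ and $Q=[0,1]^n$. The activation $\sigma$ is nonconstant and $C^2$, with $\sigma,\sigma',\sigma''$ bounded and $\sigma'_{\max}=\sup|\sigma'|$. A network with $m$ hidden layers of width $\ell$ is given by
$$z_1=A^{(1)}x+b^{(1)},\qquad z_{u+1}=A^{(u+1)}\sigma(z_u)+b^{(u+1)},\qquad \mathcal N_\Theta(x)=z_{m+1}\in\mathbb R .$$
Let $\Omega$ be the set of parameters $\Theta=(A^{(u)},b^{(u)})_u$, **of all depths**, whose entries lie in $[-B,B]$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and set
$$\lambda=\sigma'_{\max}B\ell,\qquad L(\Theta)=\max_{x\in Q}\|\nabla_\Theta\mathcal N_\Theta(x)\| .$$
A Lipschitz bound that holds for all inputs on any neighbourhood of $\Theta$ is at least $L(\Theta)$. For $p_u=\nabla_{b^{(u)}}\mathcal N_\Theta=\partial\mathcal N_\Theta/\partial z_u$, the chain rule gives
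$$\|p_u\|\le\lambda^{m+1-u},\qquad \max_u\|p_u\|\le\|\nabla_\Theta\mathcal N_\Theta\|\le C\sqrt{m+1}\,\max_u\|p_u\|. \tag{1}$$

The outputs are bounded, so we fix an amplitude $a>0$ and consider the target classes
$$\mathcal F_a=\{f:Q\to[-a,a]\ :\ \operatorname{Lip}f\le a\},\qquad \mathcal M_a=\{f\in\mathcal F_a:\ \partial_1f\ge a/4\text{ a.e.}\}.$$
An *$\varepsilon$-fit* of $f$ is a $\Theta\in\Omega$ with $\sup_Q|\mathcal N_\Theta-f|\le\varepsilon$. The best local Lipschitz constant that can be guaranteed on a class $\mathcal F$ is
$$\mathcal L(\mathcal F,\varepsilon)=\sup_{f\in\mathcal F}\ \inf\{L(\Theta):\Theta\text{ is an }\varepsilon\text{-fit of }f\}.$$
Throughout, $\varepsilon$ is sufficiently small. Positive constants $c,C$ may depend on $n,\ell,B,\sigma,a$, but not on $\varepsilon$, the target or the depth.

### 3.2 Main results

We begin with the lower bound. The three theorems are proved in the appendix.

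**Theorem 3.1.** *Let $r\in\{2,\dots,n\}$ and $\lambda<\sqrt r$. For every small $\varepsilon$ there is $f\in\mathcal M_a$ such that every $\varepsilon$-fit $\Theta$ of $f$ has a layer $u$ with*
$$L(\Theta)\ \ge\ \Big(\int_Q\|p_u(x)\|^r\,dx\Big)^{1/r}\ \ge\ \exp(c\,\varepsilon^{-n/2}).$$

The next result shows that fits exist and that the exponent is almost attained.

**Theorem 3.2.** *Let $\sigma=\tanh$. There is $w=w(n)$ such that, if $a<B(\ell-w)\tanh a$, every $f\in\mathcal F_a$ has an $\varepsilon$-fit of depth at most $C\varepsilon^{-n/2}\log(1/\varepsilon)$.*

Above the threshold the lower bound disappears.

**Theorem 3.3.** *Let $\sigma=\tanh$ and $a\le1$. If $B(\ell-2n)>\sqrt n$, then $\mathcal L(\mathcal M_a,\varepsilon)\le\varepsilon^{-C}$. If $B(\ell-2n-2)>\sqrt{n+1}$, then $\mathcal L(\mathcal F_a,\varepsilon)\le\varepsilon^{-C}$.*

Combining these theorems with (1) gives three regimes.

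**Corollary 3.4.** *Let $\sigma=\tanh$. Fix $\lambda>0$ and $a\in(0,1]$, with $a<\lambda\tanh a$ if $\lambda>1$. Fix a sufficiently large $\ell$ and put $B=\lambda/\ell$.*

1. *If $\lambda\le1$, then $\mathcal L(\mathcal M_a,\varepsilon)=\infty$, because some targets have no fit.*
2. *If $1<\lambda<\sqrt n$, then*
$$c\,\varepsilon^{-n/2}\le\log\mathcal L(\mathcal M_a,\varepsilon)\le\log\mathcal L(\mathcal F_a,\varepsilon)\le C\varepsilon^{-n/2}\log(1/\varepsilon).$$
3. *If $\lambda>\sqrt n$, then $\log\mathcal L(\mathcal M_a,\varepsilon)\le C\log(1/\varepsilon)$. The same holds for $\mathcal F_a$ if $\lambda>\sqrt{n+1}$.*

## 4 Discussion of Theorems

### 4.1 Origin of the threshold

If $\lambda<\sqrt n$, every layer after the first contracts $n$-dimensional volumes. This is no obstacle for a single scalar function. However, the first $t$ layers can be chosen in essentially only $e^{Ct^2}$ ways, while there are $e^{c\varepsilon^{-n}}$ distinguishable targets. For $t=c\varepsilon^{-n/2}$, some $n$ targets therefore share their first $t$ layers and have independent gradients on a small ball. Together, their remaining layers must undo the contraction, which requires a large derivative.

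If $\lambda>\sqrt n$, Hadamard matrices amplify $n$ numbers at once, so the input can be preserved indefinitely.

### 4.2 Localization does not remove the exponential

**Bounds for the network.** In regime 2, let $m_\varepsilon$ be the least depth of a fit of the target in Theorem 3.1. By (1) and Theorem 3.2,
$$c\varepsilon^{-n/2}\le m_\varepsilon\le C\varepsilon^{-n/2}\log(1/\varepsilon).$$
Every fit therefore satisfies $L(\Theta)\ge\exp(c\,m_\varepsilon/\log m_\varepsilon)$.

**Bounds for the gradient.** Within distance $1$ of $\Theta$, the output is bounded by a constant $C_0$ independent of the depth. Apply Taylor's formula along the gradient, at the maximizing input, with step $s=4C_0/L(\Theta)\le1$. It shows that $\nabla_\Theta\mathcal N$ has Lipschitz constant at least $L(\Theta)^2/(4C_0)$ on the ball of radius $s$ around every fit.

### 4.3 Choice of norm

The proof of Theorem 3.1 uses only that the entries are bounded and that $\sigma'_{\max}\|A^{(u)}\|\le\lambda$ for $u\ge2$. Since $\Omega$ satisfies this constraint, the same thresholds hold for layerwise Frobenius bounds.

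## 5 Applications

**Example 5.1 (Step sizes).** Let $\lambda<\sqrt2$, take $r=2$, and consider the square loss with uniform inputs. At every fit of the target in Theorem 3.1, the Gauss–Newton matrix $\int_Q\nabla_\Theta\mathcal N\,\nabla_\Theta\mathcal N^\top dx$ has a diagonal block of size at most $\ell$ and trace at least $\exp(2c\varepsilon^{-n/2})$. Gradient descent on the linearized network is therefore unstable for step sizes above $2\ell\exp(-2c\varepsilon^{-n/2})$.

**Example 5.2 (Perturbed parameters).** Let $\lambda<\sqrt n$ and let $f$ be the target constructed in Appendix A. Suppose that the error of $\Theta\in\Omega$ stays at most $\varepsilon$ whenever one bias vector is moved by at most $\rho$. Then
$$\rho\le C\varepsilon\exp(-c\varepsilon^{-n/2}).$$
Indeed, for any layer $u$, write $\mathcal N_\Theta=\phi\circ z_u$ and let $\bar\phi$ be the convolution of $\phi$ with a standard mollifier of radius $\rho$. On the $\rho$-ball around $z_u(x)$ we have $|\phi-f(x)|\le\varepsilon$. Hence $|\bar\phi\circ z_u-f|\le\varepsilon$ and $\|\nabla\bar\phi(z_u)\|\le C\varepsilon/\rho$. Appendix A proves the lower bound with the later layers replaced by any $C^1$ function, so it applies to $\bar\phi$.

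## 6 Conclusion and Discussion

Below the gain $\sqrt n$, exponentially large local Lipschitz constants are a necessary cost of uniform approximation at fixed width. Above it they can be avoided, although the worst case over the box is larger.

We have not treated $\lambda=\sqrt n$ or removed the logarithm in regime 2. The threshold is exact for $\mathcal M_a$, while for $\mathcal F_a$ we only locate it in $[\sqrt n,\sqrt{n+1}]$. Our constants depend on the width, and the lower bound does not cover approximation in mean square.

# Appendix

## A Proof of the lower bound

Put $q=\lambda/\sqrt r<1$, $J_u=\partial z_u/\partial(x_1,\dots,x_r)$ and $\operatorname{vol}J=(\det J^\top J)^{1/2}$.

**Lemma A.1.** *There is $\Lambda\ge2$ such that the following hold on $Q$, for all networks in $\Omega$.*

*(i) $\operatorname{vol}J_u\le Cq^{ru}$ and $\operatorname{vol}J_{m+1}=0$.*

*(ii) $\|J_u\|\le\Lambda^u$. If the first $u$ layers of two networks have equal shapes and differ entrywise by at most $\theta$, then $\|J_u-J_u'\|\le\Lambda^u\theta$.*

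*Proof.* We have $J_{u+1}=MJ_u$ with $M=A^{(u+1)}\operatorname{diag}\sigma'(z_u)$ and $\|M\|\le\lambda$. Multiplication by $M$ increases $\operatorname{vol}$ by at most the product of the $r$ largest singular values of $M$, padded with zeros. By the AM–GM inequality, this product is at most $(\|M\|^2/r)^{r/2}\le q^r$. Also, $J_{m+1}$ has one row and $r\ge2$. This proves (i).

Part (ii) follows by induction from $\|J_{u+1}\|\le\lambda\|J_u\|$ and
$$\|z_{u+1}-z'_{u+1}\|\le C(\theta+\|z_u-z_u'\|),$$
$$\|J_{u+1}-J'_{u+1}\|\le C(\theta+\|z_u-z_u'\|)\|J_u\|+\lambda\|J_u-J_u'\|.\qquad\square$$

*Proof of Theorem 3.1.* **Targets.** Divide $Q$ into $P=\delta^{-n}$ cubes of side $\delta$ with centres $x^{(k)}$. The radial map
$$\omega(y)=\min\{\|y\|,(\tfrac12-\|y\|)_+\}\,y/\|y\|$$
is 1-Lipschitz, equals $y$ for $\|y\|\le\frac14$, and vanishes for $\|y\|\ge\frac12$. For $\xi\in\{1,\dots,r\}^P$, define on the $k$-th cube
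$$f_\xi(x)=\frac a2x_1+\frac{a\delta}4\,\omega_{\xi_k}\Big(\frac{x-x^{(k)}}\delta\Big).$$
Then $f_\xi\in\mathcal M_a$. On the ball $D_k$ of radius $\delta/4$ around $x^{(k)}$, it is affine with gradient $\frac a4(2e_1+e_{\xi_k})$.

Let $M$ be the $n\times n$ matrix whose $j$-th row is $\frac a4(2e_1+e_j)$ for $j\le r$ and $e_j$ for $j>r$. It is triangular and invertible. Let $s_0$ be its least singular value, and choose $1/\delta=\lfloor s_0/(8\sqrt r\,\varepsilon)\rfloor$. Then $P\asymp\varepsilon^{-n}$.

**Types.** For an integer $t\ge1$, put $\theta=(q/\Lambda)^{rt}$. For a network of depth $m$, put $u=\min(t,m+1)$. Its *type* consists of $\min(t,m)$ and of the entries of its first $u$ layers, rounded down to multiples of $\theta$. The number of types is at most
$$t\,(2B/\theta+2)^{Ct}\le e^{C_1t^2}.$$
We choose $t=\lfloor(P/(2rC_1))^{1/2}\rfloor\asymp\varepsilon^{-n/2}$.

Call $\xi$ *tame* if there are $\Theta\in\Omega$ and a $C^1$ function $\phi$ such that, for this $u$,
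$$\sup_Q|\phi\circ z_u-f_\xi|\le\varepsilon,\qquad \|\nabla\phi(z_u)\|_{L^r(Q)}\le q^{-t/2}. \tag{2}$$
Every network has the form $\phi\circ z_u$ with $\nabla\phi(z_u)=p_u$. It therefore suffices to find a $\xi$ that is not tame. To each tame $\xi$ assign one pair $(\Theta,\phi)$ satisfying (2), and the type of this $\Theta$.

**No type shows all $r$ symbols in one cube.** Suppose that $\xi^1,\dots,\xi^r$ are tame, have the same type, and satisfy $\xi^j_k=j$ for some $k$. Define
$$\mathbf f=(f_{\xi^1},\dots,f_{\xi^r},x_{r+1},\dots,x_n),\qquad \mathbf N=(\phi^1\circ z_u^1,\dots,\phi^r\circ z_u^r,x_{r+1},\dots,x_n).$$
On $D_k$, the map $\mathbf f$ is affine with linear part $M$, and $\|\mathbf N-\mathbf f\|\le\sqrt r\,\varepsilon\le s_0\delta/8$. If $\|y-\mathbf f(x^{(k)})\|\le s_0\delta/8$, then
$$x\mapsto x^{(k)}+M^{-1}\big(y-\mathbf f(x^{(k)})-\mathbf N(x)+\mathbf f(x)\big)$$
maps $D_k$ into itself. By Brouwer's theorem it has a fixed point, at which $\mathbf N(x)=y$. Thus $\mathbf N(D_k)$ contains a ball of radius $s_0\delta/8$, and the area formula gives
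$$\int_Q|\det D\mathbf N|\,dx\ge c\varepsilon^n. \tag{3}$$

On the other hand, $\det D\mathbf N$ is the determinant of the $r\times r$ matrix with rows $(p^j)^\top J_u^j$, where $p^j=\nabla\phi^j(z_u^j)$. Replace $J_u^j$ by $J_u^1$, one row at a time. Hadamard's inequality and Lemma A.1 give
$$|\det D\mathbf N|\le\big(\operatorname{vol}J_u^1+r\Lambda^{ru}\theta\big)\prod_{j}\|p^j\|\le Cq^{rt}\prod_j\|p^j\|.$$
In the last step we used that either $u=t$, or $u=m+1$ and the volume is zero. By Hölder's inequality and (2), the integral in (3) is at most $Cq^{rt/2}$. Since $t\asymp\varepsilon^{-n/2}$, this contradicts (3) for small $\varepsilon$.

**Counting.** Each type is thus assigned to at most $(r-1)^P$ sequences. The proportion of tame sequences is at most
$$e^{C_1t^2}(1-1/r)^P\le e^{-P/(2r)}<1.$$
So the conclusion holds for all but an exponentially small proportion of the targets $f_\xi$. $\square$

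## B Auxiliary results for tanh networks

From now on $\sigma=\tanh$. We call the first $w$ neurons of each layer *registers*. The other neurons form the *amplifier* and share one preactivation $y$. Put
$$\mu=B(\ell-w)>1,\qquad G(y)=\mu\tanh y .$$
If the registers have preactivations $\zeta_i$, one layer can give each register, the amplifier or the output any preactivation
$$\sum_{i\le w}A_i\tanh\zeta_i+\theta\,G(y)+b,\qquad |A_i|,|b|\le B,\quad|\theta|\le1. \tag{4}$$

A register *holds the value $v$ at scale $\eta$* if its preactivation is $\eta v$. Scales and weights never depend on the input. Unless it is overwritten, a register is passed on by $\zeta\mapsto\nu\tanh\zeta$, where $\nu=\min(B,\frac12)$. This multiplies its scale by $\nu$ and replaces its value by
$$\eta^{-1}\tanh(\eta v)=v+O(\eta^2|v|^3),\quad\text{with derivative }1+O(\eta^2v^2). \tag{5}$$

Let $F:\mathbb R\to\mathbb R$ be odd and analytic, with bounded derivative and $\tau=F'(0)>1$. Koenigs' linearization theorem (Milnor, 2006, §8) gives a unique analytic $\chi$ near $0$ with
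$$\chi(0)=0,\qquad\chi'(0)=1,\qquad\chi(\tau s)=F(\chi(s)).$$
By uniqueness $\chi$ is odd. The equation extends $\chi$ to $\mathbb R$ and yields $|\chi'(s)|\le C(1+|s|)^C$. We call $\chi$ the Poincaré function of $F$, and we write $\psi$ for that of $G$.

**Lemma B.1.** *Let $y_*$ be the positive fixed point of $G$. Then $0<\psi'\le1$, $\psi''$ is bounded, and $0<y_*-\psi(s)\le Cs^{-c}$ for $s\ge1$. If $a<\mu\tanh a$, then $\psi^{-1}$ is defined and Lipschitz on $[-a,a]$.*

*Proof.* We have $\psi'(\mu s)=\tanh'(\psi(s))\psi'(s)$. Iterating towards $0$ gives the first claim. Differentiating gives $|\psi''(\mu s)|\le(1+|\psi''(s)|)/\mu$, hence the second. Strict concavity gives $G'(y_*)<1$, so $\psi(\mu^j)=G^j(\psi(1))$ increases to $y_*$ geometrically. Monotonicity of $\psi$ then gives the third claim. Finally, $a<G(a)$ means $a<y_*$. $\square$

**Lemma B.2 (Reading).** *Suppose that some registers hold values $v_i$ at scales $\eta_i\le\eta$, with $\eta$ small. Let $s=\alpha\cdot v+\beta$, where $|v_i|,|\alpha_i|,|\beta|\le R$ and $R\ge1$. After $O(\log(R/\min_i\eta_i))$ layers, the term $G(y)$ in (4) can be made equal to $\psi(\tilde s)$, where*
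$$|\tilde s-s|+\|\nabla_v\tilde s-\alpha\|\le CR^4\eta^2 .$$
*The same holds for $\chi$, if $F$ can be applied to the amplifier by a fixed number of layers, the last of which applies $G$.*

*Proof.* Load the amplifier with
$$y=\mu^{-j}\Big(\sum_i\alpha_i\eta_i^{-1}\tanh(\eta_iv_i)+\beta\Big).$$
For some $j=O(\log(R/\min_i\eta_i))$, this is allowed by (4) and $|y|\le\eta$. Then $G^j(y)=\psi(\tilde s)$ with $\tilde s=\mu^j\psi^{-1}(y)$. Now use (5), $\psi^{-1}(y)=y+O(y^3)$ and $(\psi^{-1})'(y)=1+O(y^2)$. For $\chi$, use $F$, $\tau$ and the local inverse of $\chi$ at $0$. $\square$

## C Proofs of the upper bounds

### C.1 Below the threshold

Put
$$N=\lceil1/\varepsilon\rceil,\qquad K=\lceil(N+1)^{n/2}\rceil,\qquad T=K\log(1/\varepsilon).$$
Three registers serve as workspace. The others are *data registers*, and in layer $u$ they all have scale $\eta_1\nu^{u-1}$. Initially they hold $x_1,\dots,x_n$ and zeros.

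**Lemma C.1.** *There is a map $F$ as in Lemma B.2, using two work registers, with the following properties.*

*(i) For some $y_0\in(0,y_*)$ and $\theta_0\in(0,1)$, the map $H=\theta_0F$ satisfies $H(\pm y_0)=\pm y_0$ and $H'(\pm y_0)=0$.*

*(ii) For every $g\ge1$ there are intervals $I_\xi\subset[0,y_*]$, $\xi\in\{0,1\}^g$, at mutual distance at least $e^{-Cg}$. For any finite sequence of words $\xi^0,\xi^1,\dots$ there is $s\in[0,C]$ with $\chi(\tau^{gj}s)\in I_{\xi^j}$ for all $j$.*

*Proof.* Let $y_1=y_*/2$ and $I=[0,y_1]$. By (4), two layers map the amplifier to
$$F_0(y)=\tfrac B2\big[\tanh(\tanh y)-\gamma\tanh(\tfrac12\tanh y)\big].$$
The ratio $\tanh s/\tanh(s/2)$ decreases strictly from $2$ to $1$. So we can choose $\gamma\in(1,2)$ with $F_0(y_1)=0$, and then $F_0(y)\ge cy$ on $[0,y_1/2]$. Fix $j\ge1$ with $G^j(cy_1/2)>y_1$ and put $F=G^j\circ F_0$. By concavity of $G^j$ on $[0,\infty)$,
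$$F(y)>2y\ \text{ on }(0,y_1/2],\qquad F(0)=F(y_1)=0 .$$
In particular $\tau\ge2$. A maximizer $y_0$ of $F$ on $I$ is interior and has $F(y_0)>y_1$. Taking $\theta_0=y_0/F(y_0)$ proves (i).

There are compact intervals $I_0\subset[0,y_1/2)$ and $I_1\subset(y_1/2,y_1]$ that $F$ maps onto $I$. Pulling back repeatedly gives intervals $I_\xi$ with $F^k(I_\xi)\subset I_{\xi_k}$ for $0\le k<g$ and $F^g(I_\xi)=I$. Their distances are at least $\operatorname{dist}(I_0,I_1)\|F'\|_\infty^{-g}$. Backward induction gives $y\in I$ with $F^{gj}(y)\in I_{\xi^j}$ for all $j$.

Finally, $\chi(\tau s)>2\chi(s)$ as long as $0<\chi(s)\le y_1/2$. So $\chi$ attains $y_1/2$, and hence also $F(y_1/2)>y_1$. Thus $\chi([0,C])\supset I$, and we choose $s$ with $\chi(s)=y$. $\square$

**Lemma C.2.** *Fix $M\ge1$, let $R=\varepsilon^{-M}$, and let $\eta_1=e^{-C_MT}$ with $C_M$ sufficiently large. Suppose that the data values in layer $u$ are bounded by $e^{MT}$. Each of the following can be written into an unused data register in $O_M(T+u)$ layers. The error, and the change in the other data values, are at most $e^{-MT}$.*

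*(a) An affine combination with coefficients bounded by $e^{MT}$, a product of two values, $\psi(v)$, or $\chi(v)$.*

*(b) $S(v)$, where $S$ is a step function bounded by $e^{MT}$ with at most $K$ jumps, all in $[-R,R]$. Here we assume that $|v|\le R$ and that $v$ has distance at least $1/R$ from the jumps. For other $v$, the value written is $O(1+K\|S\|_\infty)$.*

*Proof.* (a) Fix $s_0$ with $\psi''(s_0)\ne0$. For $|hs|\le1$,
$$\frac{\psi(hs)}h=s+O(h^2|s|^3),\qquad\frac{\psi(s_0+hs)+\psi(s_0-hs)-2\psi(s_0)}{h^2\psi''(s_0)}=s^2+O(h^2s^4).$$
Take $h=e^{-10MT}$ and write products as differences of squares. Up to an error $o(e^{-MT})$, each quantity in (a) becomes a sum of boundedly many terms $\gamma\psi(s)$ or $\chi(s)$. Here $s$ is affine in the data, and all numbers are bounded by $e^{CMT}$.

Add these terms to the new register using Lemma B.2 and (4). This is allowed once $|\gamma|\eta_1\le1$. The scales decrease geometrically, so the errors from (5) and from the readings total at most $\eta_1^2e^{CMT}$. Choose $C_M$ large.

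(b) Write $S(v)=\gamma_0+\sum_k\gamma_k\operatorname{sgn}(v-t_k)$ with $|\gamma_k|\le\|S\|_\infty$. The constant $\gamma_0$ is added through a bias. Put $\rho=c/(KR^5)$. Read $s=\rho v$ and give the third work register the preactivation $\psi(\tilde s)$. It then holds a copy of $v$ at scale $\rho$, with error $O(\rho R^4)$. For each $k$, do the following.

1. Read $s=C'R(v-t_k)$ from the copy, and load the amplifier with $(y_0/y_*)\psi(\tilde s)$. For a large constant $C'$, this lies in a neighbourhood of $y_0\operatorname{sgn}(v-t_k)$ on which the iterates of $H$ converge quadratically.
2. Apply $H$ a total of $O(\log T)$ times, reaching $y_0\operatorname{sgn}(v-t_k)$ within $e^{-3MT}$. Add $\gamma_k/y_0$ times the result to the value of the new data register.
3. The copy now has scale at least $\varepsilon^{O(1)}$. Read $s=\rho v$ from it and overwrite it with $\psi(\tilde s)$. This restores the scale $\rho$.

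Each pass takes $O(\log(1/\varepsilon))$ layers and changes the copied value by $O(\rho R^4)$. For small $c$, the total change is below $1/(2R)$, so all signs are correct. The passes take $O(T)$ layers together, and (5) is controlled as in (a). For arbitrary $v$, each added term is $O(\|S\|_\infty)$ because $H$ is bounded. $\square$

*Proof of Theorem 3.2.* The assumption gives $\mu>1$. By Lemma B.1, $\tilde f=\psi^{-1}\circ f$ is bounded and Lipschitz, uniformly in $f$. Let $g=\lfloor\log_2N\rfloor$. Attach to the words $\xi\in\{0,1\}^g$ equally spaced numbers $Y_\xi$ that cover the range of $\tilde f$ within $C\varepsilon$.

Fix a shift $d\in\{0,\dots,2n\}$. The numbers $k_\iota=\lfloor Nx_\iota+d/(2n+1)\rfloor$, $\iota\le n$, divide $Q$ into cells of diameter at most $C\varepsilon$. Index the cells by pairs $0\le i,j<K$ through
$$\sum_\iota k_\iota(N+1)^{\iota-1}=Ki+j.$$
Choose words $\xi(i,j)$ with $|Y_{\xi(i,j)}-\tilde f|\le C\varepsilon$ on cell $(i,j)$, and arbitrary words for unused pairs. Lemma C.1 gives $s_i\in[0,C]$ with $\chi(\tau^{gj}s_i)\in I_{\xi(i,j)}$ for all $j$. The network computes
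$$x\ \mapsto\ (k_\iota)_\iota\ \mapsto\ (i,j)\ \mapsto\ (s_i,\tau^{gj})\ \mapsto\ \chi(\tau^{gj}s_i)\ \mapsto\ Y_{\xi(i,j)} .$$
This takes $O(n)$ operations from Lemma C.2. Step functions of an integer have their jumps at half-integers. The last step function has its jumps at the midpoints between the intervals $I_\xi$. Each has at most $K$ jumps, since $2^g\le N\le K$.

Call $d$ *good* for $x$ if every $Nx_\iota+d/(2n+1)$ has distance at least $1/(4n+4)$ from $\mathbb Z$. Each coordinate spoils at most one shift, so at least $n+1$ shifts are good.

For a good shift, the exact arguments of all step functions are bounded by $\varepsilon^{-C}$ and have distance at least $\varepsilon^C$ from the jumps. For every shift, the values, and the Lipschitz constants of the operations (a) on their range, are at most $e^{CT}$. These constants do not depend on $M$. So for a large fixed $M$, good shifts return $\tilde f(x)+O(\varepsilon)$ and the others return $O(K)$.

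The median of the $2n+1$ results is therefore $\tilde f(x)+O(\varepsilon)$. Sorting computes it with boundedly many affine maps and absolute values. For $|v|=O(K)$, Lemma B.1 gives
$$\big|\,|v|-v\,\psi(e^Tv)/y_*\big|\le\varepsilon ,$$
as one sees by separating $|v|\le\varepsilon$ from $|v|>\varepsilon$. Hence operations (a) compute the median within $O(\varepsilon)$. A final reading outputs its image under $\psi$, which is $f(x)+O(\varepsilon)$.

The number of operations, and thus of registers, depends only on $n$. The depth is therefore $O(T)$. Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. $\square$

### C.2 Above the threshold

Let $r\in\{n,n+1\}$ satisfy $B(\ell-2r)>\sqrt r$, and use $w=r$ registers. Then $\mu>\sqrt2>1/\tanh1$, so $a\le1<y_*$. Let $U\subset\mathbb R^r$ be a fixed cube.

**Lemma C.3.** *Let $R$ be large, $\eta\le R^{-10}$, $|\gamma|\le1$ and $|\alpha_i|,|\beta|\le R$. There is a block of $O(\log(1/\eta))$ layers that depends on its input only through the registers and maps their preactivations $\eta v$ to $\eta X(v)$, where*
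$$\big\|X(v)-v-\gamma\,\psi(\alpha\cdot v+\beta)e_1\big\|_{C^1(U)}\le\eta .$$

*Proof.* Read $\alpha\cdot v+\beta$ and add $\gamma\psi(\tilde s)$ to the first value. The common scale is now at least $\eta^C$. We restore it using all $\ell$ neurons and three $\ell\times r$ matrices.

- $E_0$ consists of the first $r$ unit vectors. Put $k_0=1$.
- $E_1$ consists of the indicators of $r$ disjoint groups of $k_1=\lfloor\ell/r\rfloor$ neurons.
- For $E_2$, take $r$ columns of a Sylvester–Hadamard matrix of order $d\in[r,2r)$, stack $\lfloor\ell/d\rfloor$ copies, and pad with zero rows. Put $k_2=d\lfloor\ell/d\rfloor$.

Then $E_i^\top E_i=k_iI$. A layer with matrix $\theta BE_jE_i^\top$ and no bias maps $\eta'E_iv$ to $\theta Bk_i\eta'E_j\tilde v$, where
$$\tilde v=(k_i\eta')^{-1}E_i^\top\tanh(\eta'E_iv)=v+O(\eta'^2)$$
in $C^1$ on bounded sets. If $i=1$ or $j=1$, the entries of $E_jE_i^\top$ lie in $\{0,\pm1\}$, so every $\theta\in(0,1]$ is allowed. With $\theta=1$, passing from $E_1$ to $E_2$ and back multiplies the scale by
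$$B^2k_1k_2\ge B^2(\ell-2r)^2/r>1 .$$

Pass from $E_0$ to $E_1$, and make the least number of such round trips for which a final step to $E_0$ can reach scale $\eta$. Choose $\theta$ in that step to reach it exactly. This takes $O(\log(1/\eta))$ layers, and all scales are $O(\eta)$. By (5) and Lemmas B.1 and B.2, the total $C^1$ error is $O(R^5\eta^2\log(1/\eta))$, which is at most $\eta$. $\square$

**Lemma C.4.** *Let $V:U\to\mathbb R$ satisfy $|V|\le C$ and $\operatorname{Lip}V\le C$. For some integer $R\in[1/\varepsilon,\varepsilon^{-C}]$, independent of $V$, there is*
$$\tilde V(v)=\sum_{k=1}^R\gamma_k\psi(\alpha_k\cdot v+\beta_k),$$
*with all coefficients bounded by $R$, such that $|\tilde V-V|\le\varepsilon$ and $\|\nabla\tilde V\|\le C$ on $U$.*

*Proof.* Extend $V$ periodically by reflection. Its Fejér mean of order $D=\lceil\varepsilon^{-2}\rceil$ has the same Lipschitz bound and error $O(\log D/D)$. It is a sum of $O(D^r)$ sine waves with bounded amplitudes and frequencies $O(D)$. Constants are multiples of $\psi(1)$. So it suffices to approximate $\sin\omega s$, for one fixed $\omega>0$, within $C/S$ in $C^1([-S,S])$ by a constant plus multiples of translates of $\psi$, with all sizes polynomial in $S$.

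The function $\psi'$ is positive, even and integrable. For small $\omega$ we thus have $c_\omega=\int\psi'(t)\cos\omega t\,dt>0$ and
$$\int\psi'(s-t)\cos\omega t\,dt=c_\omega\cos\omega s .$$
By Lemma B.1, truncating to $|t|\le S^C$ and taking a Riemann sum of mesh $S^{-C-1}$ changes the left side by $O(S^{-1})$, uniformly for $|s|\le S$. Apply this with $S^2$ in place of $S$ and integrate from $0$ to $s$. $\square$

*Proof of Theorem 3.3.* Let $\pi$ be the nearest-point projection onto $Q$. For $f\in\mathcal M_a$, take $r=n$, $v_0=x$ and
$$\Delta(v)=\psi^{-1}(f(\pi v))-(\pi v)_1 .$$
For $f\in\mathcal F_a$, take $r=n+1$, $v_0=(0,x)$ and $\Delta(v_1,x)=\psi^{-1}(f(\pi x))$.

In both cases $\Delta$ is bounded and Lipschitz, uniformly in $f$, and $\partial_1\Delta\ge a/4-1$. The maps $\Gamma_t(v)=v+t\Delta(v)e_1$, $0\le t\le1$, are therefore uniformly bi-Lipschitz bijections of $\mathbb R^r$. The functions $V_t=\Delta\circ\Gamma_t^{-1}$ are uniformly bounded and Lipschitz, and
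$$\Gamma_{t+\kappa}=(\mathrm{id}+\kappa V_te_1)\circ\Gamma_t,\qquad\psi\big(\Gamma_1(v_0)_1\big)=f(x). \tag{6}$$
Let $U$ contain the 2-neighbourhood of all points $\Gamma_t(v_0)$. Take $R$ from Lemma C.4, and put $\kappa=R^{-9}$ and $\eta=\kappa^2$.

**The network.** The first layer writes $\eta v_0$ into the registers. For each $t=0,\kappa,\dots,1-\kappa$ in turn, take $\tilde V_t$ from Lemma C.4 and apply the $R$ blocks of Lemma C.3 with parameters $(\kappa\gamma_k,\alpha_k,\beta_k)$. We call these $R$ blocks a *sweep*. A final reading outputs $\psi$ of the first value, up to $O(\varepsilon)$.

**Accuracy.** The $k$-th block of a sweep is $\mathrm{id}+\kappa W_k+O(\kappa^2)$ in $C^1$, where $W_k=\gamma_k\psi(\alpha_k\cdot v+\beta_k)e_1$ and $\|W_k\|_{C^2}\le CR^3$. Consider starting points in $U$ at distance at least $1$ from its boundary. There, the partial compositions within a sweep are $\mathrm{id}+O(\kappa R^4)$ in $C^1$. The $k$-th increment is thus $\kappa W_k+O(\kappa^2R^7)$. Summing, and using $\kappa R^8\le\varepsilon$, the sweep equals
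$$\mathrm{id}+\kappa\tilde V_te_1+O(\kappa\varepsilon)\quad\text{in }C^1. \tag{7}$$
By (6), the distance $d_t$ between the register values and $\Gamma_t(v_0)$ satisfies
$$d_{t+\kappa}\le(1+C\kappa)d_t+C\kappa\varepsilon .$$
By induction $d_t\le C\varepsilon$, so the values stay in the region where (7) holds. The output is $f(x)+O(\varepsilon)$.

**Lipschitz constant.** Along the computed trajectory, each sweep has a Jacobian of operator norm at most $1+C\kappa$, and each block has one of norm at most $1+C\kappa R^3$. There are $1/\kappa$ sweeps of $R$ blocks. So the Jacobian from the end of any block to the end of the last sweep has norm at most $C$. The scales at both ends equal $\eta$, so the same bound holds for the preactivations.

To pass from an arbitrary layer $u$ to the output, we also cross at most the rest of one block and the final reading. These contain $O(\log(1/\varepsilon))$ layers, each with Jacobian norm at most $\lambda$. Hence $\|p_u\|\le\varepsilon^{-C}$ for all $u$ and all $x\in Q$. The depth is $O(R^{10}\log R)$, so (1) gives $L(\Theta)\le\varepsilon^{-C}$. Replacing $\varepsilon$ by $c\varepsilon$ completes the proof. $\square$
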